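# Discrete multi-module lot-sizing with multiple items: tight bounds for Lagrangian decomposition under fixed capacities and linear costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-item discrete lot-sizing with linear costs, $T$ periods, and $n\ge2$ modules of fixed, distinct capacities. For any number of items, we round the Lagrangian relaxation in polynomial time to a schedule in which every batch runs at most $O(T^{1/4})$ periods late. Its planned cost is at most the Lagrangian bound for $n=2$, and exceeds it by at most an explicit additive term for $n\ge3$. For every choice of capacities, this order of delay is optimal unless P = NP. With backlogging, time-invariant production and setup costs, and bounded inventory cost rates, the worst-case duality gap is $\Theta(T^{5/4})$. When the capacities are part of the input, the threshold delay for meeting demand becomes $\Theta(T^{1/2})$.

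*Keywords:* Multi-item discrete lot-sizing; Multi-module capacities; Lagrangian duality gap; Discrepancy; Hardness of approximation

## 1. Introduction

In discrete lot-sizing, a module (a machine or a truck) either stays idle during a period or delivers one full batch of one item. Kulkarni and Bansal [10] introduced the version with $m$ items and $n$ modules of different capacities, denoted by $m$-DLS-MC-WB without backlogging and by $m$-DLS-MC-B with backlogging. They solved the single-item case by dynamic programming and used it to compute a Lagrangian lower bound for multiple items. This leaves three questions. Is the multi-item problem tractable for a fixed set of modules? How weak can the Lagrangian bound be? Can another efficient method do better? We answer these questions for linear costs.

Let $C^1<\dots<C^n$ be positive integer capacities, and let $D^i_t$ be the cumulative demand of item $i\in\{1,\dots,m\}$ up to period $t\in\{1,\dots,T\}$. A *plan* for an item is an array $y=(y_t^j)$ of nonnegative integers, where $y^j_t$ is the number of batches of module $j$, or *$j$-batches*, planned in period $t$. We write $Y_t^j=\sum_{s\le t}y_s^j$ and $X_t=\sum_jC^jY_t^j$. The cost of the plan for item $i$ is

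$$F^i(y)=\sum_{t=1}^T\Big(\sum_{j=1}^nq_t^{i,j}y_t^j+h_t^i(X_t-D_t^i)^++b_t^i(D_t^i-X_t)^+\Big).$$

All coefficients are nonnegative, and the setup cost $q_t^{i,j}$ includes the production cost of the batch. Without backlogging we put $b_t^i=\infty$, so that a plan has finite cost exactly when it meets demand. A *schedule* consists of one plan $y^i$ for each item, and the problem is

$$OPT=\min\Big\{\sum_iF^i(y^i):\ \sum_iy_t^{i,j}\le1\ \text{ for all }j,t\Big\}.\tag{1}$$

We denote by $z_{LD}\le OPT$ the Lagrangian bound of [10], obtained by keeping the plans binary and dualizing the constraints in (1).

### 1.1. Schedules with bounded delay

Deciding feasibility without backlogging turns out to be NP-hard, so we need a measure of how far a schedule is from feasible. Its *delay* is the least integer $\Delta\ge0$ such that

$$\sum_i\sum_{u=s}^ty_u^{i,j}\le t-s+1+\Delta\qquad\text{for all }j\text{ and }s\le t.\tag{2}$$

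Delay zero means that the constraints in (1) hold. A positive delay has two interpretations.

(a) *Lead time.* Let each module run one batch per period, first come first served. By (2), at most $\Delta$ batches wait at a module at the end of any period. Hence every batch runs at most $\Delta$ periods late.

(b) *Subcontracting.* By (2) with $s=1$, the $k$th batch of a module is planned no earlier than period $k-\Delta$. If the first $\Delta$ batches of each module are bought in advance, all others can be made on time. Moving the $k$th batch to period $\max\{1,k-\Delta\}$ also shows that, for the purpose of meeting demand, it suffices to establish (2) for $s=1$.

The cost of a schedule always refers to its planned periods.

### 1.2. Contributions of this paper

The number of items is always part of the input. For fixed capacities, we round the Lagrangian relaxation to a schedule of delay $O(T^{1/4})$ and cost at most $z_{LD}+O(\eta T^{1/4})$, where

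$$\eta=\sum_{t=1}^T\max_ih^i_t+\sum_{t=1}^{T-1}\max_{i,j}\big(q^{i,j}_t-q^{i,j}_{t+1}\big)^+$$

measures the cost of advancing one batch through the whole horizon. For $n=2$ the cost is at most $z_{LD}$ (Theorem 1). Conversely, for every fixed list of at least two distinct capacities, including $(1,2)$, it is NP-hard to distinguish feasible instances from those that require delay $\Omega(T^{1/4})$ (Theorem 3). Thus the rounded Lagrangian relaxation has the best worst-case delay of any polynomial algorithm, up to a constant factor, unless P = NP.

We also determine the duality gap of (1) itself, with no delay allowed. For $m$-DLS-MC-B with $n\ge2$ fixed capacities, time-invariant setup costs, and $h^i_t,b^i_t\le1$, the worst-case value of $OPT-z_{LD}$ is $\Theta(T^{5/4})$. A feasible solution within this error can be found in polynomial time, and the order of the error cannot be improved unless NP $\subseteq$ BPP (Theorems 2 and 3).

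Finally, neither the assumption of fixed capacities nor the additive term for $n\ge3$ can be dropped from Theorem 1 unless P = NP (Theorems 4 and 5). Table 1 summarizes the bounds on delay.

**Table 1.** Best delay guaranteed in polynomial time on feasible instances of $m$-DLS-MC-WB, assuming P $\ne$ NP.

| Modules | Requirement | Delay |
|---|---|---|
| $n=1$ | cost at most $OPT$ | $0$ [17] |
| $n\ge2$, fixed capacities | demand met | $\Theta(T^{1/4})$ |
| $n=2$, fixed capacities | cost at most $OPT$ | $\Theta(T^{1/4})$ |
| $n\ge3$, fixed capacities | cost at most $OPT$ | above $T^{1-\epsilon}$ for every $\epsilon>0$ |
| fixed $n\ge2$, capacities in the input | demand met | $\Theta(T^{1/2})$ |

**Organization of this paper.** Section 2 reviews related work. Section 3 develops the rounding algorithm, and Section 4 proves the matching lower bounds. Section 5 examines the two restrictions in Theorem 1, and Section 6 concludes.

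## 2. Literature review

We first discuss earlier work on the problem and then state the results from discrepancy theory that we use.

*Discrete Lot-Sizing Problems.* For one item, van Vyve [21] gave polynomial algorithms when $n=1$, and Kulkarni and Bansal [10] gave an $O(T^{n+1})$ algorithm for fixed $n$ and concave costs. See Mehiri et al. [16] for recent single-item results with a fixed number of capacity levels. For multiple items and $n=1$, Miller and Wolsey [17] described the convex hull, so the linear-cost problem is polynomial. Salomon et al. [18] and Brüggemann and Jahnke [3] studied the complexity of discrete lot-sizing and scheduling models, the former including parallel machines. Gicquel et al. [7] studied formulations for identical machines with start-up costs. When $n$ is part of the input, feasibility of (1) contains Partition already for $T=1$. For $n\ge2$ fixed, item-independent capacities and no start-ups, we know of no earlier hardness result or tight analysis of the Lagrangian bound.

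*Discrepancy and Rounding.* Discrepancy methods have been applied to bin packing [9] and to flow time scheduling [1]. Rounding by repeated halving goes back to Lovász et al. [12] and is also used in [1]. Partial coloring is due to Beck [2] and Spencer [19]. We use the following deterministic form of the theorem of Lovett and Meka [13].

**Fact 1** (Levy et al. [11, Theorem 1]). *Let $w_1,w_2,\ldots\in\mathbb R^f$, $x^0\in[-1,1]^f$, and $\lambda_k\ge0$ with $\sum_k\exp(-\lambda_k^2/16)\le f/32$. In polynomial time one can find $x\in[-1,1]^f$ with at least $f/2$ coordinates in $\{-1,1\}$ and $\langle w_k,x-x^0\rangle\le O(\lambda_k)\|w_k\|_2$ for all $k$.*

*Hardness of Discrepancy.* For a coloring $\chi$ with values $\pm1$, write $\chi(S)=\sum_{u\in S}\chi(u)$. The set $S$ is *split* if $\chi(S)=0$.

**Fact 2** (Charikar et al. [4]). *Given $O(N)$ sets on $N$ elements, it is NP-hard to distinguish whether some coloring splits all sets or every coloring has $\max_S|\chi(S)|=\Omega(\sqrt N)$.*

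A *set splitting instance* consists of sets of size four, with each element in one, two, or three of them.

**Fact 3** (Guruswami [8]; in this form, Spielman and Zhang [20, Lemma 3.2]). *For some $\gamma>0$, it is NP-hard to distinguish set splitting instances in which some coloring splits all sets (yes-instances) from those in which every coloring leaves at least a fraction $\gamma$ of the sets unsplit (no-instances).*

## 3. Rounding the Lagrangian relaxation of $m$-DLS-MC-(W)B

In Sections 3 and 4 the capacities are fixed, and hidden constants depend only on them. Let $\Lambda$ be their least common multiple. The *volume* of a $j$-batch is $C^j$. A *bundle* is a set of batches of one module with total volume $\Lambda$.

By Geoffrion's theorem [6],

$$z_{LD}=\min\Big\{\sum_{i,y}F^i(y)\mu^i_y:\ \sum_y\mu^i_y=1\ \ \forall i,\quad\sum_{i,y}y_t^j\mu_y^i\le1\ \ \forall j,t,\quad\mu\ge0\Big\},\tag{3}$$

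where $y$ ranges over the binary plans of finite cost. These plans are the paths through the states $(t,Y_t)$ of the dynamic program in [10]. For fixed $n$, we can therefore write (3) as a polynomial-size linear program in arc flows. Path decomposition gives an optimal $\mu$ with polynomial support.

The algorithm starts with many plans per item and repeatedly replaces two plans by one. Simply choosing one of the two does not work, because their use of a module may differ by order $T$. Sections 3.2 and 3.3 overcome this difficulty.

### 3.1. Signs for slowly changing vectors

We combine partial coloring with a dyadic decomposition, a standard technique (see, e.g., [15]).

**Lemma 1.** *Let $v_0=0,v_1,\dots,v_N$ be vectors with entries in $[-1,1]$ such that consecutive vectors differ in at most one coordinate. In polynomial time one can find a sign vector $\chi$ with $|\langle v_r,\chi\rangle|\le\kappa N^{1/4}$ for all $r$, where $\kappa$ is an absolute constant.*

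**Proof.** We may ignore coordinates that are always zero, so at most $N$ remain. Start at $x=0$. Suppose that $f\ge128$ coordinates of $x$ are not yet $\pm1$, and restrict all vectors to these coordinates. Let $W$ be the least power of two with $W\ge128N/f$.

The vectors of level $0$ are $v_{kW}$ for $1\le k\le N/W$. For $1\le\ell\le\log_2W$ and $w=W/2^\ell$, the vectors of level $\ell$ are $v_{kw}-v_{(k-1)w}$ for $1\le k\le N/w$. These have norm at most $2\sqrt{\min\{f,w\}}$. Each level $\ell\ge0$ has at most $2^\ell f/128$ vectors.

Apply Fact 1 to these vectors and their negatives, with $\lambda=8\sqrt\ell$ at level $\ell$. Its hypothesis holds because $\frac f{64}\sum_{\ell\ge0}(2e^{-4})^\ell\le\frac f{32}$. Each $v_r$ is a sum of at most one vector per level, so $\langle v_r,x\rangle$ changes by

$$O\Big(\sum_{\ell\ge1}\sqrt{\ell\,\min\{f,W2^{-\ell}\}}\Big)=O\big(\min\{(N/f)^{1/2},(Nf)^{1/6}\}\big).$$

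The two estimates use $\min\{f,w\}\le w$ and $\min\{f,w\}\le f^{2/3}w^{1/3}$, respectively. Each repetition at least halves $f$. Use the first estimate while $f\ge\sqrt N$ and the second afterwards. Both give geometric series with sum $O(N^{1/4})$. When $f<128$, round the remaining coordinates arbitrarily. □

### 3.2. Balancing two plans of an item

To *redistribute* two plans $y,y'$ of an item is to replace them by two plans with the same sum. This preserves the total setup cost and each $X_t+X_t'$. Inventory costs are convex in $X_t$, so the total cost does not increase provided that no $|X_t-X'_t|$ increases.

List the batches of both plans in any order of nondecreasing period. Let $V(r)$ be the volume of the first plan minus that of the second among the first $r$ batches.

**Lemma 2.** *Two plans can be redistributed, in time polynomial in the number of batches and without increasing their cost, so that $|V(r)|\le(n+1)\Lambda$ for all $r$.*

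**Proof.** Suppose, by symmetry, that $V(r)>(n+1)\Lambda$. Let $[s,s']$ be the maximal interval of positions containing $r$ on which $V>\Lambda$. The first plan has volume more than $n\Lambda$ in positions $s,\dots,r$, so it has a bundle there. Move this bundle to the second plan. If $s'$ is not the last position, the second plan likewise has a bundle in positions $r+1,\dots,s'+1$. Move it to the first plan.

The function $V$ changes only on $[s,s']$. There it decreases by amounts between $0$ and $2\Lambda$, and at $r$ by exactly $2\Lambda$. Since $V>\Lambda$ on this interval, no value of $|V|$ increases and $|V(r)|$ decreases. The integer $\sum_r|V(r)|$ is polynomially bounded, so polynomially many moves suffice. □

With two modules, we can balance each module separately.

**Lemma 3.** *If $n=2$, two plans can be redistributed, in time polynomial in the number of batches and without increasing their cost, so that $|Y_t^j-Y_t'^{\,j}|\le2C^2$ for all $j$ and $t$.*

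**Proof.** Order each plan chronologically. The *offset* of a batch is the volume preceding it in its plan. Sort the batches of both plans by offset and deal them, in this order, onto two piles, always choosing a pile of smaller volume. The new offset of a batch is the volume preceding it in its pile.

*No offset increases.* When a batch is dealt, let $u$ be its old offset and $u'$ the volume already dealt from the other plan. As long as $u\le u'$, induction shows that the piles have volumes $u$ and $u'$, and the offset is unchanged. If $u>u'$, the other plan is exhausted. Then $u>u'$ for all remaining batches, and the new offset is at most $(u+u')/2<u$.

*Ties can be broken so that the piles stay balanced.* The pile volumes always differ by at most $C^2$. They differ by less than $C^2$ except immediately after a tie. Starting from a tie, let $\beta$ be the change in the difference between the piles' numbers of 1-batches. The volume difference is congruent to $\beta C^1$ modulo $C^2$. Hence, if $|\beta|$ reaches $C^2\ge2$, the piles are tied again. Thus $|\beta|\le C^2$ until the next tie or the end.

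Breaking a tie the other way reverses the sign of $\beta$ throughout this stretch. We can therefore keep the difference in 1-batches at most $C^2$ in absolute value at ties, and at most $2C^2$ everywhere. By the bound on volumes, the difference in 2-batches is then at most $2C^1+1\le2C^2$.

*Assigning periods.* For each $j$, sort the periods of the $j$-batches and assign them to the $j$-batches in dealing order. The piles become two plans with the same sum as before. The $j$-batches up to period $t$ form an initial segment of the $j$-batches in dealing order, which gives the asserted bound.

To compare costs, fix $t$ and give a $j$-batch of offset $v$ the weight $(v+C^j)^2-v^2$. Originally, the batches up to period $t$ had total weight $X_t^2+(X'_t)^2$. This total has not increased, since for each module we now count the batches with the smallest old offsets, and no offset has grown. Batches of total volume $X$ in one pile have weight at least $X^2$. Thus $X_t^2+(X_t')^2$ has not increased, and neither has $|X_t-X_t'|$. □

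### 3.3. The halving step

For $n\ge3$, balancing each module may require producing some batches early. We do this for only a few batches at any time, and use the freedom gained to cancel the errors of all other batches.

**Lemma 4.** *Suppose we are given pairs of plans of finite cost, each pair belonging to one item, with $N$ batches in total. In time polynomial in $N$ and the input size, we can construct one plan per pair so that:*

*(a) for all $j$ and $t$, the total number of $j$-batches up to period $t$ is within $O(N^{1/4})$ of half its original value;*

*(b) the total cost is at most half the original cost plus $O(\eta N^{1/4})$.*

*For $n=2$, the additive term in (b) is absent.*

**Proof.** We assume $N\ge1$. Lemma 1 applies to several sequences at once if each starts at zero: follow each by its reversal and concatenate them.

For $n=2$, apply Lemma 3 to every pair. For each $j$, consider the vectors of differences $Y_t^j-Y_t'^{\,j}$, with one coordinate per pair. Passing from $t-1$ to $t$ one coordinate at a time takes at most $N$ changes in total. Lemma 1 gives signs that select one plan from each pair so that (a) holds. The complementary selection also satisfies (a), and the cheaper of the two satisfies (b) with no additive term.

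For general $n$, list all $N$ batches in order of nondecreasing period and apply Lemma 2 to each pair. Put

$$\rho=2n+1,\qquad E=2\rho\Lambda\kappa\,\big(2(n+1)N\big)^{1/4},\qquad k=\lceil E\rceil+1.$$

*Step 1: exchanges.* In each plan, cut the batches of each module into consecutive bundles, possibly leaving an incomplete one at the end. Number the bundles of the plan by the positions of their last batches. An *exchange* consists of two equally numbered bundles, one from each plan of a pair. Its *type* is the ordered pair of their modules. It *starts* at its first batch and *ends* at its last.

A batch is *pending* at position $r$ if it is among the first $r$ batches and belongs to no exchange that has ended by $r$. In each pair, a plan with the smaller number of completed bundles has pending volume less than $n\Lambda$. The two pending volumes differ by at most $(n+1)\Lambda$, by Lemma 2. Hence every plan always has pending volume less than $\rho\Lambda$.

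Let $e_1,e_2,\dots$ be the exchanges of one pair and one type, in order of ending. Then

$$e_s\text{ starts after }e_{s-\rho}\text{ ends.}\tag{4}$$

Otherwise, consider the plan containing the first batch of $e_s$. At that position its bundles in $e_{s-\rho},\dots,e_{s-1}$ would all be complete and pending, with total volume $\rho\Lambda$.

*Step 2: blocks.* For each type separately, scan the positions and divide them into intervals called *blocks*. An exchange of this type belongs to the block in which it ends. It is *rigid* if it is among the first $2\rho$ exchanges of its pair in that block, and *flexible* otherwise. Close a block as soon as it has $k$ flexible exchanges. The last block may have fewer.

The *model* of a flexible exchange $e_s$ is $e_{s-\rho}$. Since $e_{s-2\rho}$ ends in the same block as $e_s$, property (4) shows that $e_s$ and its model both lie inside this block, and that the model ends before $e_s$ starts. Call a flexible exchange *active* at $r$ if its model has started by $r$ but the exchange itself has not ended. Position $r$ lies in one block of each type, so at most $n^2k$ exchanges are active at $r$.

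*Step 3: the new plans and their cost.* Take a sign $\chi_p$ for each pair $p$ and a sign $\xi_e$ for each flexible exchange $e$. From pair $p$, select the first plan if $\chi_p=1$ and the second otherwise. For each flexible exchange $e$ of the pair, remove the selected plan's bundle in $e$. In its place, add a copy of the first plan's bundle in the model of $e$ if $\xi_e=1$, and of the second plan's bundle otherwise. Copies have the positions and periods of the batches they copy. Call the resulting collection $\Sigma(\chi,\xi)$.

Each replacement supplies the same volume earlier. It changes the volume up to position $r$ only if the exchange is active at $r$. Thus no backlog increases, and the total stock in any period increases by at most $n^2k\Lambda$.

Together, $\Sigma(\chi,\xi)$ and $\Sigma(-\chi,-\xi)$ contain the original batches, except that those in flexible exchanges are advanced, keeping their item and module. At most $2n^2k\Lambda$ batches are advanced across the end of any period. Advancing a batch from $t'$ to $t$ raises its setup cost by at most $\sum_{u=t}^{t'-1}(q^{i,j}_u-q^{i,j}_{u+1})^+$. The two collections therefore cost at most $O(k\eta)$ more than the original plans, and the cheaper one satisfies (b).

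*Step 4: choosing the signs.* Count the batches of each module up to position $r$. The counts of the two collections sum to the original counts up to $O(k)$. To prove (a) for both, it suffices to make their difference $O(k)$.

Let $z_p(r)\in\mathbb Z^n$ count the pending batches of the first plan of pair $p$ minus those of the second. For a type $\theta$, let $w_\theta\in\mathbb Z^n$ count the batches in the first bundle of an exchange minus those in the second. Up to an $O(k)$ contribution from active exchanges, the difference in counts is

$$\sum_p\chi_pz_p(r)+\sum_\theta B_\theta(r)\,w_\theta.\tag{5}$$

Here $B_\theta(r)$ is a sum over the exchanges of type $\theta$ that have ended by $r$. A rigid exchange of pair $p$ contributes $\chi_p$, and a flexible exchange $e$ contributes $\xi_e$.

Consider the following sequences of vectors, with one coordinate per pair:

- for each $j$, the vectors $(z^j_p(r))_p$ as $r$ runs through the list;
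- for each block, the numbers of rigid exchanges of each pair that have so far ended in the block.

Each sequence starts at zero and changes in at most one coordinate at a time. There are at most $(n+1)N$ changes in all, and the entries have absolute value at most $2\rho\Lambda$. Lemma 1 gives $\chi$ whose inner product with each of these vectors is at most $E$ in absolute value. This bounds the first sum in (5).

Now choose $\xi$ block by block. Suppose $|B_\theta|\le1$ at the start of a block. Its rigid exchanges contribute at most $E$ in absolute value. Since $k\ge E+1$, the signs of its $k$ flexible exchanges can restore $|B_\theta|\le1$ at its end. Choose the signs in a final incomplete block arbitrarily. Then $|B_\theta(r)|\le1+E+k$ at all positions, so (5) is $O(k)$. □

### 3.4. Delay, cost, and duality gap

**Theorem 1.** *For fixed capacities and linear costs, given an instance of $m$-DLS-MC-WB or $m$-DLS-MC-B with $z_{LD}<\infty$, one can find in polynomial time a schedule of delay $O(T^{1/4})$ and cost at most $z_{LD}+O(\eta T^{1/4})$. For $n=2$, its cost is at most $z_{LD}$.*

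**Proof.** Let $\mu$ be an optimal solution of (3) with polynomial support size $K$, and let $M$ be the least power of two with $M\ge KT$. For each item $i$, take $\lfloor M\mu_y^i\rfloor$ copies of every plan $y$. Fill up to $M$ plans with copies of the cheapest plan in the support of $\mu^i$. The total cost is at most $Mz_{LD}$. At most $K$ binary plans were added in filling up, so each module has at most $M(\ell+1)$ batches in any $\ell$ consecutive periods.

Pair up the plans of each item, apply Lemma 4, and repeat until one plan per item remains. When $M$ plans per item remain, let $\Delta_M\ge0$ be the least number such that each module has at most $M(\ell+\Delta_M)$ batches in any $\ell$ consecutive periods. Let $\Delta^*$ be the largest $\Delta_M$ in the run. The number of batches is at most $nM(T+\Delta^*)$, so Lemma 4(a) gives

$$\Delta_{M/2}\le\Delta_M+O\big(M^{-3/4}(T+\Delta^*)^{1/4}\big).$$

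Summing over powers of two gives $\Delta^*\le1+O((T+\Delta^*)^{1/4})$, and hence $\Delta^*=O(T^{1/4})$. In particular, every step takes polynomial time.

By Lemma 4(b), the total cost divided by $M$ grows by $O(\eta M^{-3/4}T^{1/4})$ in a step, and it does not grow when $n=2$. Summing again proves the cost bounds. □

**Theorem 2.** *Consider $m$-DLS-MC-B with fixed capacities, time-invariant setup costs $q^{i,j}$, and $h_t^i,b_t^i\le1$. In polynomial time one can find a feasible solution of (1) of cost at most $z_{LD}+O(T^{5/4})$.*

**Proof.** Here $\eta\le T$. Run the schedule of Theorem 1 first come first served, and discard the batches still waiting after period $T$. Setup and holding costs do not increase. In each period the total backlog increases by at most the volume waiting, which is $O(T^{1/4})$. □

## 4. Matching lower bounds for all fixed capacities

A *slot* is a pair $(j,t)$ of a module and a period. In our constructions some slots are declared *open*. For every other slot $(j,t)$ there is a *filler* item whose only demand is $C^j$ in period $t$. The remaining items are *main* items.

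### 4.1. Encoding a set system

The idea is that the size of an item's first batch determines its leftover stock, which later demands can test repeatedly.

**Lemma 5.** *Fix $n\ge2$ capacities. Given $R\ge1$ sets of even size on $N\ge2$ elements, one can construct in polynomial time items and demands over $T=\Theta(NR)$ periods such that:*

*(a) the constraints of (3) have a solution supported on plans that meet demand;*

*(b) if some coloring splits all sets, some schedule of delay zero meets demand;*

*(c) a schedule of delay $\Delta$ that meets demand yields a coloring with $\max_S|\chi(S)|=O(\Delta)$;*

*(d) a schedule of delay zero with total backlog $Z=\sum_{i,t}(D_t^i-X_t^i)^+$ yields a coloring with $\sum_S|\chi(S)|=O(Z/N)$.*

**Proof.** Put $a=C^1$ and $c=C^n$. Add $N$ new elements to obtain a ground set $U$ of size $2N$. Let $S_1,\dots,S_{2R}$ be the given sets and their complements in $U$, and let $S_0=\emptyset$.

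The horizon has stages $r=0,\dots,2R$. Each stage has $3N$ *working* periods followed by *waiting* periods, of which there are $NR$ in stage $0$ and $N$ in every other stage. All open slots lie in working periods. In stage $0$, open $N$ slots of module $1$ and $N$ slots of module $n$. In stage $r\ge1$, open $2N+(|S_r|-|S_{r-1}|)/2$ slots of module $n$, a number between $N$ and $3N$. Stages $1,\dots,r$ then contain $2Nr+|S_r|/2$ open slots.

Each $u\in U$ is a main item with demands in the last working period of each stage. Its cumulative demand after stage $r$ is $rc+c$ if $u\in S_r$, and $rc+a$ otherwise.

Suppose that item $u$ receives one batch in stage $0$. If it is an $n$-batch, the item needs $r$ further $n$-batches by stage $r$. If it is a 1-batch, the item needs $r+1$ when $u\in S_r$ and $r$ otherwise.

For (a), let the fillers use their own slots. Let each main item choose between the two first batches with probability $1/2$ each. In each stage it places the batches it needs, at most two, in distinct open slots of the appropriate module, chosen uniformly. Every slot then has expected load one.

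For (b), extend the coloring to $U$ so that each color has $N$ elements. It then splits the complements too. Start the items of one color with 1-batches and the others with $n$-batches. The open slots match the needs exactly.

For (c) and (d), take any schedule and define

$$\beta_t=\sum_i(D_t^i-X_t^i)^+,\qquad\omega_t=\sum_j\Big(\sum_iY_t^{i,j}-t\Big)^+,\qquad\sigma_t=\beta_t+\omega_t.$$

Order each item's batches chronologically. Let $A$ consist of the main items that do not begin with an $n$-batch, and let $\chi$ be $1$ on $A$ and $-1$ elsewhere.

Let $t$ be a waiting period of stage $r\ge1$. By period $t$, every filler that is due needs one batch, every main item needs $r+1$ batches, and every item in $A\cap S_r$ needs $r+2$. An item that is $k$ batches short of this number has backlog at least $k$. At most $nt+\omega_t$ batches have been planned, and $nt$ equals the number of fillers due plus $2N(r+1)+|S_r|/2$. Therefore

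$$|A\cap S_r|\le|S_r|/2+\sigma_t.\tag{6}$$

Let $t_0$ be a waiting period of stage $0$. The volume of all slots up to $t_0$ exceeds the demand due by $N(c-a)$. Hence the total stock is at most $N(c-a)+c\omega_{t_0}+\beta_{t_0}$. At most $\beta_{t_0}$ main items have no batch yet, and every other main item outside $A$ has stock at least $c-a$. Since $c-a\ge1$ and $c\ge2$, we obtain

$$|A|\ge N-2\beta_{t_0}-c\omega_{t_0}\ge N-c\sigma_{t_0}.\tag{7}$$

Apply (6) to a given set $S$ and to its complement, with waiting periods $t$ and $t'$ of their stages. Together with (7), this gives

$$|\chi(S)|\le2(c\sigma_{t_0}+\sigma_t+\sigma_{t'}).\tag{8}$$

In case (c), every $\sigma_t$ is at most $n\Delta$. In case (d), $\sum_t\sigma_t=Z$. Averaging (8) over $t_0,t,t'$ and summing over the $R$ sets gives $\sum_S|\chi(S)|\le2(c+1)Z/N$. □

### 4.2. Hardness and duality gap

To use Lemma 5(d), we need many sets of large discrepancy. We follow the amplification idea of [4], with random unions in place of a Hadamard matrix.

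**Lemma 6.** *From a set splitting instance on $N$ elements, with $N$ sufficiently large, one can sample in polynomial time a list of $144N$ sets of even size on the same elements, with the following properties. For a yes-instance, some coloring splits all of them. For a no-instance, with probability at least $1-e^{-N}$, every coloring has $\sum_S|\chi(S)|=\Omega(N^{3/2})$.*

**Proof.** Each original set meets at most eight others, so the sets can be partitioned greedily into nine classes of pairwise disjoint sets. For each class, take $16N$ independent, uniformly random unions of its members. A coloring that splits the original sets splits all these unions.

Fix a coloring of a no-instance. Some class has $\Omega(N)$ unsplit sets. By the Littlewood–Offord inequality of Erdős [5], a uniformly random subset sum of $k$ nonzero integers takes any given value with probability $O(k^{-1/2})$. So, for a constant $\delta_0>0$, a random union $S$ from this class has $|\chi(S)|\ge\delta_0\sqrt N$ with probability at least $1/2$. By Hoeffding's inequality, at least $4N$ of the unions do so, except with probability at most $e^{-2N}$. A union bound over the $2^N$ colorings completes the proof. □

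**Theorem 3.** *For every fixed list of $n\ge2$ distinct capacities there is $\delta>0$ such that the following hold.*

*(a) It is NP-hard to distinguish feasible instances of $m$-DLS-MC-WB from instances in which every schedule that meets demand has delay at least $\delta T^{1/4}$. There are instances of the second kind with $z_{LD}<\infty$ and arbitrarily large $T$.*

*(b) For $m$-DLS-MC-B with unit backlogging costs and no other costs, there are instances with arbitrarily large $T$, $z_{LD}=0$, and $OPT\ge\delta T^{5/4}$. Unless NP $\subseteq$ BPP, no polynomial algorithm always finds a feasible solution of cost less than $OPT+\delta T^{5/4}$.*

**Proof.** In Fact 2 we may assume that all sets have even size, since an odd set cannot be split. Lemma 5 gives an instance with $T=O(N^2)$ that is feasible in the first case and requires delay $\Omega(\sqrt N)$ in the second. This proves the hardness in (a).

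For the other claims, apply Lemma 5 to the sets of Lemma 6. Then $T=\Theta(N^2)$, and $z_{LD}=0$ when setup and holding costs are zero. A yes-instance gives $OPT=0$. A no-instance gives, with high probability, $\sum_S|\chi(S)|=\Omega(N^{3/2})$ for every coloring. In that event, meeting demand requires delay $\Omega(\sqrt N)$ by Lemma 5(c). Moreover, every schedule of delay zero has total backlog $\Omega(N^{5/2})=\Omega(T^{5/4})$ by Lemma 5(d). This proves the hardness in (b). Disjoint copies of a no-instance give arbitrarily large no-instances, which proves both existence claims. □

**Remark 1.** Every single-period demand in this construction is at most $2C^n$. Feasibility of $m$-DLS-MC-WB is therefore strongly NP-complete for every fixed list of at least two distinct capacities.

## 5. Necessity of the restrictions in Theorem 1

### 5.1. Capacities that are part of the input

**Theorem 4.** *Fix $n\ge2$ and let the capacities be part of the input. Given an instance of $m$-DLS-MC-WB with $z_{LD}<\infty$, one can find in polynomial time a schedule that meets demand with delay $O(\sqrt T)$. It is NP-hard to distinguish feasible instances from those that require delay $\Omega(\sqrt T)$. The constants depend only on $n$.*

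**Proof.** *Algorithm.* We use the basic-solution argument of Manne [14]. Let $W=\lceil\sqrt T\rceil$, and take as checkpoints $T$ and the multiples of $W$ below $T$. On the support of a solution of (3), find a vertex of the system

$$\mu\ge0,\qquad\sum_y\mu_y^i=1\ \ \forall i,\qquad\sum_{i,y}Y_t^j\mu_y^i\le t\quad\text{for all }j\text{ and all checkpoints }t.$$

There are at most $W$ checkpoints, so at most $nW$ items use more than one plan. Give item $i$ the cumulative counts $\lceil\sum_yY_t^j\mu_y^i\rceil$. These plans meet demand. The cumulative load of a module is at most $t+nW$ at checkpoints, and hence at most $t+(n+1)W$ in every period. Section 1.1(b) completes the construction.

*Hardness.* Take a set splitting instance with $N$ elements and $R$ sets, so that $4R/3\le N\le4R$. Put $L=12R$ and $a=3L$. The capacities are $C^1=a$, $C^2=a+1$, and $C^j=(j-1)a$ for $j\ge3$.

Each set has a stage of $2L$ periods in which all slots of modules $1$ and $2$ are open. A final stage of $N(a+1)$ periods brings the total numbers of open slots to $N(a+1)$ for module $1$ and $Na$ for module $2$. Thus $T=O(R^2)$.

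There are $2N$ main items, one for each element and $N$ others, each with total demand $a(a+1)$. An element demands $La$ at the end of the stage of each set containing it. All remaining demand is due in period $T$.

In a yes-instance, extend the coloring so that $N$ main items have each color. Items of one color use $a+1$ batches of module $1$, and the others use $a$ batches of module $2$. An element takes $L$ batches in the stage of each of its sets, and all remaining batches are made in the final stage. This schedule is feasible.

Conversely, suppose that a schedule of delay $\Delta$ meets demand. By Section 1.1(b), its batches can be placed in distinct slots, no later than planned, using $\Delta$ spare slots per module before period $1$. If a filler does not hold its own slot, give it that slot, and hand the slots it held up to that period to the previous holder. These slots are no later and have at least the same total volume, so demand is still met. We may thus assume that all fillers hold their own slots, and we assign all other slots to main items.

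Regard a spare slot of module $j\ge3$ as $j-1$ spare slots of module $1$. There are then $\Delta'\le n^2\Delta$ spare slots, of total volume at most $2a\Delta'$. Assume $\Delta'\le R$, since otherwise we are done.

The open volume equals the demand of the main items, so their total final stock is at most $2a\Delta'$. An item with $k_1$ batches of module $1$ and $k_2$ of module $2$ has final stock

$$a(k_1+k_2-a-1)+k_2\ge0.$$

Color it red if $k_1>0$ and blue otherwise. A red item must have $k_1+k_2\ge a+1$, so its final stock is at least $k_2$. Hence red items hold at most $2a\Delta'=6L\Delta'$ batches of module $2$ in total.

At the end of the stage of a set, the total stock is at most $2LR+2a\Delta'\le aL/4$. So at most $L/4$ open slots of this stage go to items outside the set, and each member receives at most $5L/4$. The $2L$ slots of module $1$ therefore require at least two red members. If the set has at most one blue member, its red members receive at least $L/2$ slots of module $2$ in this stage. It follows that at most $12\Delta'$ sets are unsplit. In a no-instance, $\Delta\ge\gamma R/(12n^2)=\Omega(\sqrt T)$. □

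### 5.2. Preserving the cost with three or more modules

**Theorem 5.** *Fix $n\ge3$ distinct capacities and $\epsilon\in(0,1)$. Unless P = NP, no polynomial algorithm finds, for every feasible instance of $m$-DLS-MC-WB with item- and time-dependent setup costs, a schedule of cost at most $OPT$ and delay at most $T^{1-\epsilon}$. This holds even with zero holding costs.*

**Proof.** Define two infinite sequences of batches, each starting at offset $0$. Sequence $P$ always uses module $3$. At offset $v$, sequence $Q$ uses module $1$, unless $C^3$ divides $v+C^1$, in which case it uses module $2$. No positive offset of $Q$ is divisible by $C^3$, so $P$ and $Q$ share only the offset $0$.

Call module $j$ *allowed at $v$* if $P$ or $Q$ uses it at offset $v$. Choose two positive offsets $v_0<v_0+\pi$ of $Q$ that are congruent modulo $C^3$. From $v_0$ on, the allowed modules repeat with period $\pi$.

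Take a set splitting instance with $R$ sets and put $L=R^{\lceil2/\epsilon\rceil}$. An element $u$ lying in $k$ sets becomes a main item with total demand $H_u=v_0+kL\pi$. It has *steps* $v=0,\dots,H_u-1$, in chronological order. A step consists of two consecutive periods, with one unit due at its end.

The horizon begins with the first $v_0$ steps of every item, in disjoint periods. Then each set has a stage of $L\pi$ steps shared by its four items. Thus $T=O(RL)$. A slot of module $j$ in step $v$ is open if $j$ is allowed at $v$. By periodicity, this does not depend on which of the four items is used to number the step.

Let $\varphi(x)=((H_u-x)^+)^2$. Item $u$ pays $\varphi(v)-\varphi(v+C^j)$ for a batch in an open slot of module $j$ in its step $v$, and $H_u^2+1$ for any other batch. A filler pays $0$ in its own slot and $1$ elsewhere.

Consider a plan for $u$ that meets demand and costs at most $H_u^2$, and order its batches chronologically. A batch in step $v$ has offset $x\ge v$, because the earlier demand was met. Its cost is therefore at least $\varphi(x)-\varphi(x+C^j)$, with equality only if $x=v$. These lower bounds telescope to $H_u^2$. So the plan costs exactly $H_u^2$ and follows $P$ or $Q$, with each batch in the step given by its offset. Conversely, every such plan meets demand at cost $H_u^2$.

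Hence a schedule of cost at most $\sum_uH_u^2$ colors each element $P$ or $Q$, and every filler uses its own slot. In a yes-instance there is such a schedule with delay zero: in each stage, the two items of each color use different periods of each step. Thus $OPT=\sum_uH_u^2$.

In a no-instance, some set has three items that follow the same sequence. This sequence uses some module in $\nu\ge L$ steps of the set's stage. The other sequence never uses this module, so it has exactly $2\nu$ open slots there. Its load in the stage therefore exceeds the length of the stage by at least $3\nu-2\nu\ge L$. Since $L>T^{1-\epsilon}$ for large $R$, the supposed algorithm would distinguish the two cases of Fact 3. □

## 6. Conclusion

With fixed capacities and linear costs, a second module size already makes multi-item discrete lot-sizing strongly NP-hard. The Lagrangian relaxation can still be rounded with delay $O(T^{1/4})$, whatever the number of items, and no polynomial algorithm achieves a smaller order unless P = NP. With backlogging, time-invariant setup costs, and bounded inventory cost rates, its worst-case duality gap is $\Theta(T^{5/4})$.

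These results are asymptotic. The constants grow with the least common multiple of the capacities, and we have not tested the algorithm computationally. Our upper bounds do not cover the concave costs allowed in [10]. For $n\ge3$, the smallest cost increase that permits delay $O(T^{1/4})$ remains open.
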